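\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Exm}{Example}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tA}{\widetilde{A}}

\begin{document}

\title{Multistep and Stepwise Optimal Subspace Expansions\\
for Matrix Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

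\begin{abstract}
Let $\cX$ be a $d$-dimensional invariant subspace of a matrix $A$, and let a
subspace $\cV$ be enlarged repeatedly by the images under $A$ of at most $d$
of its vectors. Ye and Jia determined the optimal single step for $d=1$, and
Arrieta Zuccalli, Massey and Stojanoff did so for all $d$. We treat an
arbitrary number $m$ of steps. For $A$ general, we give the optimal $m$-step
expansion explicitly, and we prove that repeating the optimal single step
produces exactly the block Krylov subspaces of a compression of $A$ to a
subspace containing $\cV+\cX$. Suppose that $A$ is Hermitian, $\cX$ belongs to
its $d$ largest eigenvalues, with relative gap $\gamma>0$, and no direction
of $\cX$ is orthogonal to $\cV$. Then $m$ optimal single steps divide the
tangent of every principal angle by at least the Chebyshev value
$T_m(1+2\gamma)$. The previous guarantee was $(1+2\gamma)^m$. The new one is
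attained, even on problems that three other expansion steps solve exactly.
For non-Hermitian $A$ whose two diagonal blocks with respect to $\cX$ have
disjoint numerical ranges, we prove geometric convergence below an explicit
initial angle, which is the exact threshold when $d=1$. Finally, for $A$
Hermitian and $\cV$ sufficiently accurate, two computable block Ritz
expansions have the Chebyshev rate as well.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{C}^{n\times n}$, and suppose that we seek an invariant
subspace $\cX$ of $A$ of dimension $d<n$, with orthonormal basis matrix $X$.
For $d=1$ this is the problem $Ax=\lambda x$, $\|x\|=1$. A projection method
works with a subspace $\cV$, $\dim\cV\geq d$, whose quality is described by
the principal angles
\[
0\leq\angle_1(\cV,\cX)\leq\cdots\leq\angle_d(\cV,\cX)\leq\pi/2 .
\]
Their cosines are the singular values of $P_{\cV}X$, where $P_{\cV}$ is the
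orthogonal projector onto $\cV$. None of these angles increases when $\cV$ is
enlarged. We call $\cV_0,\cV_1,\ldots$ an \emph{expansion sequence} from $\cV$ if
\begin{equation}\label{seq}
\cV_0=\cV,\qquad \cV_k=\cV_{k-1}+A\mathcal{W}_k,\qquad
\mathcal{W}_k\subseteq\cV_{k-1},\quad \dim\mathcal{W}_k\leq d .
\end{equation}
This paper is concerned with the following problem: \emph{How small can the
angles $\angle_i(\cV_m,\cX)$ be made in $m$ steps, and what is obtained if every
step is chosen optimally without regard to the later ones?}

The case $m=d=1$ was posed by Ye \cite{ye}, who found an optimal vector.
Jia \cite{jia} identified the optimally expanded subspace and its accuracy.

Jia's result \cite[Theorem 2.2]{jia}: \emph{Let $V$ be an orthonormal basis
matrix of $\cV$ and $R=(I-P_{\cV})AV$. Then $w_{opt}=VR^{\dagger}x$ is an
optimal expansion vector, $(I-P_{\cV})Aw_{opt}=RR^{\dagger}x$, and
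$\cV\oplus\Span\{RR^{\dagger}x\}$ makes the same angle with $x$ as
$\cV\oplus\Span\{R\}=\cV+A\cV$.}

Arrieta Zuccalli, Massey and Stojanoff \cite[Theorem 3.2]{ams} extended this
to every $d$: one step can attain all the angles of $\cV+A\cV$.
Accordingly, we call an expansion sequence \emph{stepwise optimal} if
\begin{equation}\label{stepopt}
\angle_i(\cV_k,\cX)=\angle_i(\cS_k,\cX),\qquad
\cS_k:=\cV_{k-1}+A\cV_{k-1},\qquad 1\leq i\leq d,\ k\geq1 .
\end{equation}
The \emph{canonical} stepwise optimal sequence repeats the formula of
\cite{jia,ams}:
\begin{equation}\label{canon}
\cV_k=\cV_{k-1}\oplus\Span\{R_{k-1}R_{k-1}^{\dagger}X\}
=\cV_{k-1}+P_{\cS_k}\cX ,
\end{equation}
where $R_{k-1}$ is the matrix $R$ of $\cV_{k-1}$. It is the benchmark against
which computable expansions are measured in both papers. The best estimate for
it that we know is the following.

The result of \cite[Theorem 3.8]{ams}: \emph{Let $A$ be Hermitian with
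eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$, let $\cX$ belong to
$\lambda_1,\ldots,\lambda_d$, and assume}
\begin{equation}\label{gap}
\lambda_d>\lambda_{d+1}>\lambda_n,\qquad
\gamma:=\frac{\lambda_d-\lambda_{d+1}}{\lambda_{d+1}-\lambda_n}.
\end{equation}
\emph{If $\angle_d(\cV,\cX)<\pi/2$, then $m$ steps of \eqref{canon} divide
every unitarily invariant norm of $\diag(\tan\angle_i)$ by at least
$(1+2\gamma)^m$.}

This is the rate of steepest descent. A faster rate is proved in
\cite[Theorem 3.9]{ams} only for the much larger block Krylov subspace
\[
\cK_m(A,\cV)=\cV+A\cV+\cdots+A^m\cV .
\]
Since $\cV_m\subseteq\cK_m(A,\cV)$, that estimate does not carry over to
$\cV_m$. For non-Hermitian $A$, conditions for convergence and explicit bounds
are asked for in \cite[Problem 3.6]{ams}.

We first extend Jia's formulas to $m$ steps (Theorem~\ref{thm:multi}): for $A$
general, an explicit expansion sequence attains all the angles of
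$\cK_m(A,\cV)$. Our central result, Theorem~\ref{thm:comp}, concerns the
sequence \eqref{canon}, which is different. It states that
\[
\cV_k=\cK_k(\tA,\cV)\qquad\text{for all }k ,
\]
where $\tA$ is one fixed compression of $A$ that agrees with $A$ on $\cX$. This
has the following consequences.
\begin{enumerate}
\item[(i)] Under the assumptions of \cite[Theorem 3.8]{ams}, the factor
$(1+2\gamma)^m$ can be replaced by $T_m(1+2\gamma)$, for each angle separately
(Theorem~\ref{thm:herm}). For small $\gamma$, the guaranteed number of steps
thus drops from order $\gamma^{-1}$ to order $\gamma^{-1/2}$. No choice of
expansion vectors has a better guarantee in terms of $\gamma$ and the initial
angles (Example~\ref{ex:cheb}).
\item[(ii)] For $A$ general, if the numerical ranges of its compressions to
$\cX$ and $\cX^\perp$ are disjoint and the initial angles are below an explicit
threshold, then the convergence is geometric (Theorem~\ref{thm:gen}). This
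gives an answer to \cite[Problem 3.6]{ams}. For $d=1$ the threshold is exact for
every such matrix (Example~\ref{ex:stall}).
\end{enumerate}
A converse (Theorem~\ref{thm:conv}) shows that the compression cannot be
avoided. The sequence \eqref{canon} may follow the worst-case bound exactly at
a prescribed step $m$ although three other steps would capture $x$
(Example~\ref{ex:sep}).

Like the results of \cite{ye,jia,ams}, these optimal expansions use $\cX$.
For $A$ Hermitian and under a condition on the initial Ritz values, we also
prove the Chebyshev rate for two computable block expansions
(Theorem~\ref{thm:ritz}). One is the block form of the Ritz expansion
\cite{ye,wu}, also known as the residual Arnoldi method \cite{lee}.

Section~\ref{sec:opt} contains the theory of the optimal expansions, and
Section~\ref{sec:ritz} treats the computable ones. Section~\ref{sec:ex} presents
test problems whose errors can be evaluated exactly, and
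Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the 2-norm, $H$ for the conjugate transpose,
$\dagger$ for the Moore--Penrose inverse, $\oplus$ for an orthogonal sum,
$\cF(B)$ for the numerical range of $B$, and $T_m$ for the Chebyshev polynomial
of the first kind. For a matrix $G$ with $d$ columns,
$s_1(G)\leq\cdots\leq s_d(G)$ are the square roots of the eigenvalues of $G^HG$.
Arithmetic is exact throughout.

\section{The optimal $m$-step subspace and the stepwise optimal subspaces $\cV_m$}
\label{sec:opt}

We begin with the best result that $m$ steps can give. For $m=d=1$, the
following theorem is Jia's result.

\begin{Thm}\label{thm:multi}
Let $A$ be general and $m\geq1$. Put
\[
R^{(m)}=(I-P_{\cV})(AV,A^2V,\ldots,A^mV),
\]
partition $R^{(m)\dagger}X$ conformally into block rows $C_1,\ldots,C_m$, and define
\begin{equation}\label{horner}
W_1=VC_m,\qquad W_k=AW_{k-1}+VC_{m-k+1},\quad k=2,\ldots,m .
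\end{equation}
Then $\cV^*_0=\cV$, $\cV^*_k=\cV^*_{k-1}+\Span\{AW_k\}$, $1\leq k\leq m$, is an
expansion sequence, and
\begin{equation}\label{multi1}
(I-P_{\cV})AW_m=R^{(m)}R^{(m)\dagger}X,\qquad
P_{\cV^*_m}X=P_{\cV}X+R^{(m)}R^{(m)\dagger}X .
\end{equation}
Moreover, for every expansion sequence from $\cV$ and $i=1,\ldots,d$,
\begin{equation}\label{multi2}
\angle_i(\cV^*_m,\cX)=\angle_i(\cK_m(A,\cV),\cX)\leq\angle_i(\cV_m,\cX).
\end{equation}
\end{Thm}

\begin{proof}
By \eqref{horner}, the $d$ columns of $W_k$ lie in $\cV^*_{k-1}$, so
\eqref{seq} holds. The recurrence is Horner's rule, and it gives
$AW_m=\sum_{j=1}^mA^jVC_j$. This proves the first relation in \eqref{multi1}.
As $\cK_m(A,\cV)=\cV\oplus\Span\{R^{(m)}\}$, the projection of $X$ onto
$\cK_m(A,\cV)$ is
\[
P_{\cV}X+R^{(m)}R^{(m)\dagger}X=P_{\cV}(X-AW_m)+AW_m ,
\]
whose columns lie in $\cV^*_m$. By induction, every expansion sequence
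satisfies $\cV_m\subseteq\cK_m(A,\cV)$. Hence the displayed matrix is also
$P_{\cV^*_m}X$, and the remaining assertions follow.
\end{proof}

\begin{Rem}
By \eqref{multi2}, every bound for the angles of a block Krylov subspace,
including \cite[Theorem 3.9]{ams}, can be met with at most $d$ new vectors per
step. However, already $W_1$ depends on $m$. Theorem~\ref{thm:multi} therefore
gives no upper bound for the angles of \eqref{canon}.
\end{Rem}

We come to the main result. Regarding a subspace as a Krylov subspace of a
modified matrix is a familiar device; see, e.g., Stewart \cite{stewart}. Here
the modification need not be small, but it is a compression and it leaves the
target unchanged.

\begin{Thm}\label{thm:comp}
Let $A$ be general, and let $\cV_0,\cV_1,\ldots$ be any stepwise optimal
sequence from $\cV$. There is a subspace $\cM\supseteq\cV+\cX$ such that the
compression $\tA=P_{\cM}A|_{\cM}$ agrees with $A$ on $\cX$ and
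\begin{equation}\label{incl}
\cK_k(\tA,\cV)\subseteq\cV_k\qquad\text{for all }k\geq0 .
\end{equation}
For the canonical sequence \eqref{canon}, one can take $\cM=\cX+\bigcup_k\cV_k$,
and then
\begin{equation}\label{equal}
\cK_k(\tA,\cV)=\cV_k\qquad\text{for all }k\geq0 .
\end{equation}
\end{Thm}

\begin{proof}
Write $P_k=P_{\cV_k}$ and $E_k=(I-P_k)X$, and let $k\geq1$. We have
$\cV_k\subseteq\cS_k$, and $\|P_kX\|_F=\|P_{\cS_k}X\|_F$ by \eqref{stepopt}.
Pythagoras' theorem gives $P_kX=P_{\cS_k}X$, so the columns of $E_k$ are
orthogonal to $\cS_k$. Since the subspaces $\cS_k$ are nested,
\begin{equation}\label{orth}
\mathcal{E}_k:=\Span\{E_l:\ l\geq k\}\ \perp\ \cS_k .
\end{equation}
Define
\[
\cU_0=\cV,\qquad \cU_k=\cV+\Span\{P_1X,\ldots,P_kX\}\subseteq\cV_k,\qquad
\cM=\cX+\bigcup_k\cU_k .
\]
Because $A\cX\subseteq\cX\subseteq\cM$, the compression $\tA$ agrees with $A$ on
$\cX$. The relation $E_l=X-P_lX$ shows that $\mathcal{E}_k\subseteq\cM$.
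Conversely, $X=P_kX+E_k$ and $P_lX=P_kX+E_k-E_l$ for $l\geq k$, so that
$\cM\subseteq\cU_k+\mathcal{E}_k$. With \eqref{orth} and $\cU_k\subseteq\cS_k$,
we obtain
\[
\cM=\cU_k\oplus\mathcal{E}_k .
\]
If $v\in\cU_{k-1}$, then $Av\in\cS_k$ is orthogonal to $\mathcal{E}_k$. Therefore
\begin{equation}\label{key}
\tA v=P_{\cU_k}Av\in\cU_k\qquad\text{for all }v\in\cU_{k-1}.
\end{equation}
Induction on $k$ yields $\cK_k(\tA,\cV)\subseteq\cU_k\subseteq\cV_k$, which is
\eqref{incl}.

For the canonical sequence, $\cV_k=\cV_{k-1}+\Span\{P_kX\}$, so $\cU_k=\cV_k$. Now
\eqref{key} and $\cV_k\subseteq\cS_k$ give
\[
\cV_{k-1}+\tA\cV_{k-1}=P_k(\cV_{k-1}+A\cV_{k-1})=P_k\cS_k=\cV_k ,
\]
and \eqref{equal} follows by induction.
\end{proof}

The matrix $\tA$ depends on the whole sequence. A useful estimate must thus
rely only on properties that compressions inherit, such as eigenvalue
interlacing and inclusion of numerical ranges. We shall use a standard
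description of the tangents.

\begin{Lem}\label{lem:graph}
If $X^HG=0$ and $\Span\{X+G\}\subseteq\cV$, then
$\tan\angle_i(\cV,\cX)\leq s_i(G)$ for all $i$. If $\angle_d(\cV,\cX)<\pi/2$,
there is such a $G$ with equality for all $i$.
\end{Lem}

\begin{proof}
The columns of $(X+G)(I+G^HG)^{-1/2}$ are orthonormal. The cosines of the angles
between their span and $\cX$ are the singular values of $(I+G^HG)^{-1/2}$, so
the tangents are the $s_i(G)$. This proves the first claim. For the second,
take $X+G=P_{\cV}X(X^HP_{\cV}X)^{-1}$. Then $X^HG=0$ and
$I+G^HG=(X^HP_{\cV}X)^{-1}$.
\end{proof}

\begin{Thm}\label{thm:herm}
Let $A$ be Hermitian, let $\cX$ belong to its $d$ largest eigenvalues, and assume
\eqref{gap} and $\angle_d(\cV,\cX)<\pi/2$. Then every stepwise optimal sequence
satisfies
\begin{equation}\label{cheb}
\tan\angle_i(\cV_m,\cX)\leq\frac{\tan\angle_i(\cV,\cX)}{T_m(1+2\gamma)},
\qquad i=1,\ldots,d,\quad m\geq0 .
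\end{equation}
More generally, let $p\geq d$, $\lambda_{p+1}>\lambda_n$ and
$\gamma_p=(\lambda_d-\lambda_{p+1})/(\lambda_{p+1}-\lambda_n)$. Then, for $m\geq p-d$,
\begin{equation}\label{super}
\tan\angle_i(\cV_m,\cX)\leq
\Bigg(\prod_{j=d+1}^{p}\frac{\lambda_j-\lambda_n}{\lambda_d-\lambda_j}\Bigg)
\frac{\tan\angle_i(\cV,\cX)}{T_{m-p+d}(1+2\gamma_p)} .
\end{equation}
\end{Thm}

\begin{proof}
It suffices to prove \eqref{super}, as \eqref{cheb} is the case $p=d$. Take $\cM$
and $\tA$ from Theorem~\ref{thm:comp}. If $\cM=\cX$, then $\cV=\cX$ and there is
nothing to prove. Otherwise, $\tA$ is the orthogonal sum of $A|_{\cX}$ and the
compression $\tA_{22}$ of $A|_{\cX^\perp}$ to $\cM\cap\cX^\perp$. Let
$\nu_{d+1}\geq\cdots\geq\nu_q$, $q=\dim\cM$, be the eigenvalues of $\tA_{22}$,
and set $\nu_j=\lambda_n$ for $j>q$. Cauchy's interlacing theorem gives
$\lambda_n\leq\nu_j\leq\lambda_j$. Following the classical Lanczos analysis
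\cite{saad}, consider the polynomial of degree $m$
\[
f(t)=T_{m-p+d}\Big(\frac{2t-\lambda_{p+1}-\lambda_n}{\lambda_{p+1}-\lambda_n}\Big)
\prod_{j=d+1}^p(t-\nu_j).
\]
It vanishes at $\nu_{d+1},\ldots,\nu_p$. For $l>p$ we have
$\nu_l\in[\lambda_n,\lambda_{p+1}]$, and $0\leq\nu_j-\nu_l\leq\lambda_j-\lambda_n$
for $j\leq p$. Also, $f$ is positive and nondecreasing on $[\lambda_d,\infty)$.
With $\Lambda=X^HAX$, it follows that
\[
\|f(\tA_{22})\|\leq\prod_{j=d+1}^p(\lambda_j-\lambda_n),\qquad
\|f(\Lambda)^{-1}\|^{-1}\geq T_{m-p+d}(1+2\gamma_p)\prod_{j=d+1}^p(\lambda_d-\lambda_j).
\]
Choose $G$ with equality in Lemma~\ref{lem:graph}. Its columns lie in
$\cM\cap\cX^\perp$. By \eqref{incl}, the columns of
\[
f(\tA)(X+G)f(\Lambda)^{-1}=X+f(\tA_{22})\,G\,f(\Lambda)^{-1}
\]
lie in $\cV_m$. Lemma~\ref{lem:graph} now gives
$\tan\angle_i(\cV_m,\cX)\leq\|f(\tA_{22})\|\,\|f(\Lambda)^{-1}\|\,s_i(G)$,
which proves \eqref{super}.
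\end{proof}

\begin{Rem}
Since \eqref{cheb} holds for each angle, it holds in every unitarily invariant
norm. For $y>1$ and $m\geq2$, convexity gives
\[
T_m(y)=\tfrac12\big(y+\sqrt{y^2-1}\big)^m+\tfrac12\big(y-\sqrt{y^2-1}\big)^m>y^m .
\]
So \eqref{cheb} is strictly stronger than \cite[Theorem 3.8]{ams} from the second
step on. For small $\gamma$, a reduction by a factor $\varepsilon$ is guaranteed
after about $\ln(2/\varepsilon)/(2\sqrt\gamma)$ steps, instead of about
$\ln(1/\varepsilon)/(2\gamma)$.
\end{Rem}

We turn to general matrices. Let $(X,X_\perp)$ be unitary, and write
\[
A_{11}=X^HAX,\qquad A_{12}=X^HAX_\perp,\qquad A_{22}=X_\perp^HAX_\perp .
\]
Assume that there is a compact convex set $\Omega$ with nonempty interior such that
\begin{equation}\label{sep}
\cF(A_{22})\subseteq\Omega,\qquad \cF(A_{11})\cap\Omega=\emptyset .
\end{equation}
Such a set exists precisely when
$\delta:=\mathrm{dist}(\cF(A_{11}),\cF(A_{22}))>0$. Let $\Phi$ map the exterior of
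$\Omega$ conformally onto the exterior of the unit disk, with
$\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $f_m$ is the
polynomial part of $\Phi^m$ at infinity. We use three known facts, for $m\geq1$.
\begin{enumerate}
\item[(F1)] $\|f_m(B)\|\leq2$ whenever $\cF(B)\subseteq\Omega$ \cite{beck}.
\item[(F2)] $|f_m(z)-\Phi(z)^m|\leq1$ for $z\notin\Omega$ \cite{kp}.
\item[(F3)] $\|g(B)\|\leq(1+\sqrt2)\max_{\cF(B)}|g|$ for every rational function
$g$ without poles in $\cF(B)$ \cite{cp}.
\end{enumerate}
Put $\kappa=1$ if $A_{11}$ is normal, in particular if $d=1$, and $\kappa=1+\sqrt2$
otherwise. (A recent preprint \cite{oai} lowers the constant in (F3) to $2$; we do
not depend on it.) Finally, define
\begin{equation}\label{eta}
\rho=\min_{\cF(A_{11})}|\Phi|>1,\qquad
\varepsilon_m=\frac{2\kappa}{\rho^m-1},\qquad
\eta=\begin{cases}
\displaystyle\max_{u\perp x,\ \|u\|=1}\frac{|x^HAu|}{|\lambda-u^HAu|}, & d=1,\\[3mm]
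\|A_{12}\|/\delta, & d>1 .
\end{cases}
\end{equation}

\begin{Thm}\label{thm:gen}
Assume \eqref{sep}, $\tau:=\tan\angle_d(\cV,\cX)<\infty$ and $\eta\tau<1$. Then
every stepwise optimal sequence satisfies
\begin{equation}\label{genbound}
\tan\angle_i(\cV_m,\cX)\leq
\frac{\varepsilon_m}{1-\eta\tau(1+\varepsilon_m)}\,\tan\angle_i(\cV,\cX),
\qquad i=1,\ldots,d,
\end{equation}
for every $m\geq1$ with $\eta\tau(1+\varepsilon_m)<1$, and hence for all large $m$.
\end{Thm}

\begin{proof}
Take $\cM$ from Theorem~\ref{thm:comp}; again we may assume $\cM\neq\cX$. In an
orthonormal basis $(X,Q)$ of $\cM$,
\[
\tA=\begin{pmatrix}A_{11}&\tA_{12}\\0&\tA_{22}\end{pmatrix},\qquad
\|\tA_{12}\|\leq\|A_{12}\|,\qquad \cF(\tA_{22})\subseteq\cF(A_{22}).
\]
The diagonal blocks have disjoint spectra, so $A_{11}Y-Y\tA_{22}=\tA_{12}$ has a
unique solution $Y$. We claim that $\|Y\|\leq\eta$.

If $d=1$, then for every unit vector $v$ and $u=Qv$,
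\[
|Y(\lambda I-\tA_{22})v|=|x^HAu|\leq\eta\,|v^H(\lambda I-\tA_{22})v|
\leq\eta\,\|(\lambda I-\tA_{22})v\| .
\]
The claim follows because $\lambda I-\tA_{22}$ is invertible. If $d>1$, convexity of
numerical ranges provides $\omega$ with $|\omega|=1$ and a real $\sigma$ such that
$\mathrm{Re}(\omega z)\geq\sigma+\delta$ on $\cF(A_{11})$ and
$\mathrm{Re}(\omega z)\leq\sigma$ on $\cF(A_{22})$. Then
$Y=\omega\int_0^\infty e^{-s\omega A_{11}}\tA_{12}e^{s\omega\tA_{22}}\,ds$, and the
integrand has norm at most $e^{-s\delta}\|A_{12}\|$. This proves the claim.

Write the matrix giving equality in Lemma~\ref{lem:graph} as $QG$, so that
$s_i(G)=\tan\angle_i(\cV,\cX)$ and $\|G\|=\tau$. By (F2), $|f_m|\geq\rho^m-1$ on
$\cF(A_{11})$. Thus (F1) together with (F3), or with the spectral theorem when
$A_{11}$ is normal, gives
\[
\|f_m(\tA_{22})\|\,\|f_m(A_{11})^{-1}\|\leq\varepsilon_m .
\]
With $S=\big(\begin{smallmatrix}I&Y\\0&I\end{smallmatrix}\big)$ we have
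$\tA=S^{-1}\diag(A_{11},\tA_{22})S$. Consequently,
\[
f_m(\tA)\begin{pmatrix}I\\G\end{pmatrix}
=\begin{pmatrix}f_m(A_{11})(I+D)\\ f_m(\tA_{22})G\end{pmatrix},\qquad
D=YG-f_m(A_{11})^{-1}Yf_m(\tA_{22})G ,
\]
and $\|D\|\leq\eta\tau(1+\varepsilon_m)<1$. By \eqref{incl}, $\cV_m$ contains the
columns of $X+QG'$, where
\[
G'=f_m(\tA_{22})\,G\,(I+D)^{-1}f_m(A_{11})^{-1}.
\]
Since $s_i(G')\leq\varepsilon_ms_i(G)/(1-\|D\|)$, Lemma~\ref{lem:graph} gives
\eqref{genbound}.
\end{proof}

\begin{Rem}
The bound does not involve $n$ or $\dim\cV$, and $A$ need not be diagonalizable.
If $A_{12}=0$, as for normal $A$, then $\eta=0$ and the theorem applies whenever
$\angle_d(\cV,\cX)<\pi/2$.
\end{Rem}

The last result of this section is a converse to Theorem~\ref{thm:comp}. It shows
that the canonical sequence may derive no benefit from gaps inside the unwanted
spectrum.

\begin{Thm}\label{thm:conv}
Let $B$ be Hermitian on a finite-dimensional space $\mathcal{L}$, with invariant
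subspace $\cX$, and let its eigenvalues on $\mathcal{L}\cap\cX^\perp$ lie in
$[a,b]$, $a<b$. Put $c=(a+b)/2$. There are a larger space
$\mathcal{L}\oplus\mathcal{G}\oplus\cN$ and a Hermitian $A$ on it with the
following properties.
\begin{enumerate}
\item[(i)] $A=B$ on $\cX$, and the eigenvalues of $A$ on $\cX^\perp$ belong to
$\{a,c,b\}$.
\item[(ii)] If $(\cU_k)$ is a canonical sequence for $B$, then $(\cU_k\oplus\cN)$ is
a canonical sequence for $A$, with the same principal angles.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $u_j$ be an orthonormal basis of $\mathcal{L}\cap\cX^\perp$ with
$Bu_j=\xi_ju_j$. Put $A=B$ on $\cX$ and on those $u_j$ for which $\xi_j\in\{a,b\}$.
If $a<\xi_j<b$, there is a unit vector with three nonzero entries whose Rayleigh
quotient for $\diag(a,c,b)$ is $\xi_j$. The Lanczos process started from it gives a
symmetric tridiagonal $3\times3$ matrix $J_j$ with eigenvalues $a,c,b$, nonzero
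off-diagonal entries, and $(1,1)$ entry $\xi_j$. Adjoin two new orthonormal vectors
$g_j,h_j$, and let $A$ act as $J_j$ in the basis $(u_j,g_j,h_j)$. Let
$\mathcal{G}=\Span\{g_j\}$ and $\cN=\Span\{h_j\}$. Then (i) holds.

By construction, $\cN+A\cN=\mathcal{G}\oplus\cN$, and $Av-Bv\in\mathcal{G}$ for all
$v\in\mathcal{L}$. Hence, for any subspace $\cU\subseteq\mathcal{L}$,
\[
(\cU\oplus\cN)+A(\cU\oplus\cN)=(\cU+B\cU)\oplus\mathcal{G}\oplus\cN .
\]
As $\cX\subseteq\mathcal{L}$, the projection of $X$ onto this subspace is
$P_{\cU+B\cU}X$. So a step of \eqref{canon} for $A$ takes $\cU_{k-1}\oplus\cN$ to
$\cU_k\oplus\cN$. Finally, $P_{\cU_k\oplus\cN}X=P_{\cU_k}X$, so the angles agree.
\end{proof}

\section{Computable block expansions with the optimal rate}\label{sec:ritz}

In this section $A$ is Hermitian, \eqref{gap} holds, and $\cX$ belongs to the $d$
largest eigenvalues. For a subspace $\cY_k$ of dimension at least $d$, let
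$\mu_{1,k}\geq\cdots\geq\mu_{d,k}$ be the $d$ largest Ritz values of $A$ from $\cY_k$,
and let $\cZ_k$ be the span of corresponding orthonormal Ritz vectors. Starting
from $\cY_0=\cV_0=\cV$, we consider two expansion sequences that do not use $\cX$:
\begin{align}
\cY_k&=\cV_k, & \cV_{k+1}&=\cV_k+A\cZ_k; \label{ra}\\
\cY_{k+1}&=\cV_k+A\cV_k, & \cV_{k+1}&=\cV_k+\cZ_{k+1}. \label{rs}
\end{align}
The first is the block Ritz expansion. The second replaces $P_{\cS_{k+1}}\cX$ in
\eqref{canon} by Ritz vectors, in the spirit of \cite[Section 3.3]{ams}. In both
cases $\cZ_k\subseteq\cV_k$ and
\begin{equation}\label{nest}
\cY_k+A\cZ_k\subseteq\cY_{k+1}.
\end{equation}
Neither needs to contain $\cK_m(A,\cZ_0)$ after $m$ steps, so the block Lanczos
bounds are not available.

We reduce the block problem to a single vector by compound matrices. The
single-vector estimate that we need is the next lemma. For Lanczos iterates it is
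in Knyazev \cite[Section 1.4]{knyazev}, and subspace acceleration in Davidson-type
methods has been analyzed by Ovtchinnikov \cite{ovt}. The lemma serves only as a
tool here. Its proof sums weighted inequalities, much as in the analysis of
subspace search methods in optimization \cite{dt}.

\begin{Lem}\label{lem:scalar}
Let $C$ be Hermitian with a simple eigenvalue $\lambda$ and unit eigenvector $x$, and
let its other eigenvalues lie in $[a,b]$, where $a<b<\lambda$. Let $z_0,\ldots,z_m$ be
nonzero vectors with Rayleigh quotients $b<\mu_0\leq\cdots\leq\mu_m$. Suppose that
$r_k=Cz_k-\mu_kz_k$ is orthogonal to $z_j$ and $Cz_j$ for all $j<k$. Then, with
$\Delta_k=(\lambda-\mu_k)/(\mu_k-b)$ and $g=(\lambda-b)/(b-a)$,
\[
\tan^2\angle(z_m,x)\leq\Delta_m\leq\Delta_0/T_m^2(1+2g).
\]
\end{Lem}

\begin{proof}
Since $\mu_k>b$, we can scale $z_k$ so that $x^Hz_k=1$. The first inequality follows from
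\[
0=z_m^H(C-\mu_mI)z_m\leq(\lambda-\mu_m)-(\mu_m-b)\|z_m-x\|^2 .
\]
For the second, let $m\geq1$ and write $q_\sigma(\mu;w)=w^H(C-\sigma I)(C-\mu I)w$. For
real $\sigma,\alpha$ and $u\in\Span\{z_0,\ldots,z_{k-1}\}$, the orthogonality
assumptions and $z_k^Hr_k=0$ give
\begin{equation}\label{split}
q_\sigma(\mu_k;u+\alpha z_k)=q_\sigma(\mu_k;u)+\alpha^2\|r_k\|^2 .
\end{equation}
For real weights $\alpha_j$, to be chosen below, put
\[
w_k=\sum_{j=0}^k\alpha_jz_j,\qquad w_k'=\sum_{j=0}^k(-1)^j\alpha_jz_j,\qquad
c_k=(\lambda-b)(x^Hw_k)^2-(\lambda-a)(x^Hw_k')^2 .
\]
Let $(\xi_l,u_l)$ be the remaining orthonormal eigenpairs of $C$. For $\mu>b$,
\[
\frac{q_b(\mu;w_k)-q_a(\mu;w_k')}{\mu-b}=\frac{\lambda-\mu}{\mu-b}\,c_k+H_k(\mu),
\]
where
\[
H_k(\mu)=\sum_l\Big(1+\frac{b-\xi_l}{\mu-b}\Big)
\Big[(b-\xi_l)|u_l^Hw_k|^2+(\xi_l-a)|u_l^Hw_k'|^2\Big].
\]
The function $H_k$ is nonnegative and nonincreasing. Subtract \eqref{split} for $w_k'$
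and $\sigma=a$ from \eqref{split} for $w_k$ and $\sigma=b$. The residual terms cancel,
and with $c_{-1}=0$ and $H_{-1}=0$ we get
\[
\Delta_kc_k+H_k(\mu_k)=\Delta_kc_{k-1}+H_{k-1}(\mu_k).
\]
Since $H_{k-1}(\mu_k)\leq H_{k-1}(\mu_{k-1})$ for $k\geq1$, summation yields
\begin{equation}\label{sum}
0\leq H_m(\mu_m)\leq\sum_{k=0}^m\Delta_k(c_{k-1}-c_k).
\end{equation}

Define $\varphi>0$ by $\sinh^2\varphi=g$. Then $\lambda-b=(b-a)\sinh^2\varphi$,
$\lambda-a=(b-a)\cosh^2\varphi$, and $T_j(1+2g)=\cosh2j\varphi$. Choose
\[
\alpha_0=1,\qquad \alpha_j=2\cosh2j\varphi\quad(0<j<m),\qquad \alpha_m=\cosh2m\varphi .
\]
The addition formulas give
\begin{gather*}
x^Hw_k=\frac{\sinh(2k+1)\varphi}{\sinh\varphi},\qquad
x^Hw_k'=(-1)^k\frac{\cosh(2k+1)\varphi}{\cosh\varphi}\qquad(0\leq k<m),\\
x^Hw_m=\sinh(2m\varphi)\coth\varphi,\qquad
x^Hw_m'=(-1)^m\sinh(2m\varphi)\tanh\varphi .
\end{gather*}
Hence $c_k=-(b-a)$ for $0\leq k<m$, and $c_m=(b-a)\sinh^2 2m\varphi$. Thus \eqref{sum}
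reads $0\leq(b-a)(\Delta_0-\Delta_m\cosh^2 2m\varphi)$, as required.
\end{proof}

\begin{Thm}\label{thm:ritz}
Let $\cY_0,\cY_1,\ldots$ be any subspaces satisfying \eqref{nest}, and put
\[
\pi_k=\prod_{i=1}^d\frac{\mu_{i,k}-\lambda_n}{\lambda_i-\lambda_n},\qquad
\beta=\frac1{1+\gamma}.
\]
If $\pi_0>\beta$, then for all $m\geq0$,
\begin{equation}\label{ritzbound}
\sum_{i=1}^d\tan^2\angle_i(\cZ_m,\cX)\leq\frac{1-\pi_m}{\pi_m-\beta}
\leq\frac{1}{T_m^2(1+2\gamma)}\cdot\frac{1-\pi_0}{\pi_0-\beta}.
\end{equation}
\end{Thm}

\begin{proof}
A shift of $A$ preserves the hypotheses, so let $\lambda_n=0$. On the exterior power
$\bigwedge^d\mathbb{C}^n$, with its standard inner product, consider the scaled
compound matrix $C$ defined by
\[
C(v_1\wedge\cdots\wedge v_d)=(\lambda_1\cdots\lambda_d)^{-1}\,Av_1\wedge\cdots\wedge Av_d .
\]
It is Hermitian, with eigenvalues
$\lambda_{i_1}\cdots\lambda_{i_d}/(\lambda_1\cdots\lambda_d)$, $i_1<\cdots<i_d$. The
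eigenvalue $1$ is simple, and its unit eigenvector $\hat x$ is the exterior product of
the columns of $X$. All the others lie in $[0,\beta]$, because
$\lambda_{d+1}/\lambda_d=\beta$.

Take an orthonormal basis of $\cY_k$ consisting of Ritz vectors. Their exterior products
form an orthonormal basis of $\bigwedge^d\cY_k$, in which the compression of $C$ is
diagonal, with the scaled products of the Ritz values on the diagonal. The Ritz values
are nonnegative. So the largest Ritz value of $C$ from $\bigwedge^d\cY_k$ is $\pi_k$, and
the exterior product $\hat z_k$ of the Ritz vectors spanning $\cZ_k$ is a corresponding
Ritz vector.

By \eqref{nest}, the $\pi_k$ are nondecreasing, and both $\hat z_j$ and $C\hat z_j$ lie in
$\bigwedge^d\cY_k$ for $j<k$. The residual of $\hat z_k$ is orthogonal to this subspace.
Therefore Lemma~\ref{lem:scalar} applies with $(\lambda,a,b)=(1,0,\beta)$ and
$g=(1-\beta)/\beta=\gamma$. It remains to note that
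$|\hat x^H\hat z_m|=\prod_i\cos\angle_i(\cZ_m,\cX)$, whence
\[
\tan^2\angle(\hat z_m,\hat x)=\prod_{i=1}^d\big(1+\tan^2\angle_i(\cZ_m,\cX)\big)-1
\geq\sum_{i=1}^d\tan^2\angle_i(\cZ_m,\cX).\qedhere
\]
\end{proof}

\begin{Cor}\label{cor:ritz}
Suppose that $t^2:=\prod_{i=1}^d\sec^2\angle_i(\cV,\cX)-1<\gamma$. Then both \eqref{ra} and
\eqref{rs} satisfy
\[
\sum_{i=1}^d\tan^2\angle_i(\cV_m,\cX)\leq
\frac{1+\gamma}{\gamma-t^2}\cdot\frac{t^2}{T_m^2(1+2\gamma)} .
\]
\end{Cor}

\begin{proof}
In the preceding proof, $C-\hat x\hat x^H$ is positive semidefinite. Let $\hat v$ be the
exterior product of an orthonormal basis of $P_{\cV}\cX$. Then
$\pi_0\geq|\hat x^H\hat v|^2=1/(1+t^2)>\beta$. Insert this bound into \eqref{ritzbound},
and use $\cZ_m\subseteq\cV_m$.
\end{proof}

\begin{Rem}
The gap in \eqref{ritzbound} is the same as in \eqref{cheb}, and gaps among
$\lambda_1,\ldots,\lambda_d$ play no role. For $d=1$, the condition $\pi_0>\beta$ means that
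the largest Ritz value from $\cV$ exceeds $\lambda_2$. It cannot simply be dropped: if the
leading Ritz vector from $\cV$ is an eigenvector for $\lambda_2$, then \eqref{ra} never moves.
\end{Rem}

\section{Test problems with exact errors}\label{sec:ex}

The following examples show which features of our results are unavoidable.

\begin{Exm}[The bound \eqref{cheb} is attained]\label{ex:cheb}
We use the classical construction with Chebyshev extreme points; cf.\ \cite{greenbaum,li}.
Fix $a<b<\lambda$, $m\geq1$ and $\tau>0$. Put $\gamma=(\lambda-b)/(b-a)$, $T=T_m(1+2\gamma)$ and
\[
\xi_j=\frac{a+b}2+\frac{b-a}2\cos\frac{j\pi}m,\qquad j=0,\ldots,m .
\]
Let $\ell_j$ be the Lagrange polynomials for these nodes. The sign of $\ell_j(\lambda)$ is
$(-1)^j$, which is the value at $\xi_j$ of the $m$th Chebyshev polynomial for $[a,b]$.
Interpolating that polynomial gives $\sum_j|\ell_j(\lambda)|=T$. With
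$\omega_j=|\ell_j(\lambda)|/T$, every polynomial $f$ of degree at most $m$ thus satisfies
\[
|f(\lambda)|\leq T\sum_j\omega_j|f(\xi_j)|\leq T\Big(\sum_j\omega_j|f(\xi_j)|^2\Big)^{1/2}.
\]
Take $B=\diag(\lambda,\xi_0,\ldots,\xi_m)$, let $x$ be the first coordinate vector, and let
$y=(1,\tau\sqrt{\omega_0},\ldots,\tau\sqrt{\omega_m})^T$. Then $\tan\angle(y,x)=\tau$, and
$\tan\angle(f(B)y,x)\geq\tau/T$ whenever $f(B)y\neq0$. So \emph{every} expansion sequence from
$\Span\{y\}$ has $\tan\angle(\cV_m,x)\geq\tau/T$, and stepwise optimal ones give equality in
\eqref{cheb}.

A direct sum of $d$ copies, with parameters $\tau_1\leq\cdots\leq\tau_d$, gives equality for
all $d$ angles at once. In particular, the dependence on $m$ in Corollary~\ref{cor:ritz} cannot
be improved either.
\end{Exm}

\begin{Exm}[Stepwise optimality is not $m$-step optimality]\label{ex:sep}
Let $m\geq3$, and apply Theorem~\ref{thm:conv} to the matrix $B$ of Example~\ref{ex:cheb} with
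$d=1$. The resulting Hermitian matrix $A$ has order $3m$ and only four distinct eigenvalues,
$\lambda>b>c>a$. Start from $\cV=\Span\{y\}\oplus\cN$. The canonical sequence satisfies
\[
\tan\angle(\cV_m,x)=\frac{\tan\angle(\cV,x)}{T_m(1+2\gamma)}>0 .
\]
On the other hand, $(A-aI)(A-cI)(A-bI)y$ is a nonzero multiple of $x$. Three ordinary Lanczos
steps from $y$, which is a multiple of $P_{\cV}x$, therefore capture $x$ exactly. Hence there are
no constants $K$ and $L$ such that $Lk$ canonical steps always achieve $K$ times the error of
the best $k$ steps.
\end{Exm}

\begin{Exm}[The threshold in Theorem~\ref{thm:gen} is exact for $d=1$]\label{ex:stall}
Let $A$ be general, $u\perp x$ a unit vector, $s\neq0$, and $\cV=\Span\{y\}$ with $y=x+su$. The
error $x-P_{\cV}x$ is a multiple of $|s|^2x-su$, and
\[
(|s|^2x-su)^HAy=|s|^2\,(\lambda+s\,x^HAu-u^HAu).
\]
If the last factor vanishes, then $R^{\dagger}x=0$, and the canonical sequence is stationary
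with $\tan\angle(\cV_k,x)=|s|$.

Suppose that \eqref{sep} holds and $\eta>0$. Choose $u$ attaining the maximum in \eqref{eta}, and
$s=(u^HAu-\lambda)/(x^HAu)$. Then the sequence is stationary and $\eta\tau=1$. So, for every such
$A$, the number $1/\eta$ is the exact radius, measured by the tangent, within which the canonical
sequence converges from all starting subspaces.

If instead $A_{12}=0$ and $\lambda\in\cF(A_{22})$, choose $u$ with $u^HAu=\lambda$. Then the
sequence is stationary for every $s$. Combining this with Theorem~\ref{thm:gen}, we obtain a
criterion for normal $A$ and simple $\lambda$: the canonical sequence reaches $x$ from every
$\cV\not\perp x$ if and only if $\lambda$ lies outside the convex hull of the other eigenvalues.
\end{Exm}

\begin{Exm}[Extraction from $\Span\{R\}$ alone]\label{ex:jia}
The computable expansions tested in \cite{jia} append the Ritz vector or the refined Ritz vector
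of $A$ from $\Span\{R\}$. No analogue of Theorem~\ref{thm:ritz} holds for them.

Let $A=\diag(2,-1)\oplus J$, where $J$ is the $N\times N$ tridiagonal matrix with diagonal entries
$0$ and off-diagonal entries $1/2$. Denote the coordinate vectors by $x,u,e_1,\ldots,e_N$. We have
$\gamma\geq1/2$ for all $N\geq2$. Take $y=x+\epsilon u$ with $0<\epsilon<1/2$, and
$\cV=\Span\{y,e_1\}$. If $\cV_k=\Span\{y,e_1,\ldots,e_{k+1}\}$ and $k\leq N-2$, then
\[
\Span\{R_k\}=\Span\{q,e_{k+2}\},\qquad q=(\epsilon x-u)/\sqrt{1+\epsilon^2}.
\]
The projected matrix is $\diag\big((2\epsilon^2-1)/(1+\epsilon^2),\,0\big)$. So the Ritz value
approximating $\lambda_1=2$ is $0$, with Ritz vector $e_{k+2}$. Moreover, $Aq\perp Ae_{k+2}$ and
$\|Aq\|>1>\|Ae_{k+2}\|$. So the refined Ritz vector, which minimizes $\|Av\|$ over the unit vectors
of $\Span\{R_k\}$, is $e_{k+2}$ too.

Both methods therefore leave $\tan\angle(\cV_k,x)=\epsilon$ unchanged for $N-1=n-3$ steps, however
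small $\epsilon$ is. Each of \eqref{canon}, \eqref{ra} and \eqref{rs} captures $x$ in one step.
\end{Exm}

\section{Conclusions}\label{sec:concl}

We have extended the one-step optimal expansion theorem of \cite{jia} to any number of steps. The
best $m$-step expansion has the accuracy of the block Krylov subspace of $A$, whereas the repeated
one-step expansion is the block Krylov sequence of a compression of $A$. The latter fact gives the
exact worst-case rate $1/T_m(1+2\gamma)$ for the separated largest eigenvalues of a Hermitian matrix.
It also gives geometric convergence for general matrices when the numerical ranges are separated and
the initial angles are below the stated threshold. In the Hermitian case, two computable block
expansions share the Chebyshev rate once $\pi_0>\beta$.

Some questions remain. For $d>1$, we do not know the exact threshold in Theorem~\ref{thm:gen}, nor
whether a Chebyshev bound for \eqref{ra} and \eqref{rs} holds under the weaker assumption
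$\mu_{d,0}>\lambda_{d+1}$. We have proved no rate for computable expansions with non-Hermitian $A$,
and we have not studied rounding errors.

\end{document}
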